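# A Faber–Manteuffel Theorem for Limited Memory Subspace Minimization of Analytic Strongly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Exact minimization over the L-BFGS subspace with memory $m$ is compared with exact minimization over the span of all previous gradients. The objective is $f(x)-b^Tx$, where $f$ is analytic and strongly convex and its Hessian has distinct eigenvalues at some point. For dimensions that are large in terms of $m$, we find all $f$ for which the two methods agree for almost all starting points and vectors $b$. The condition is that, at almost every $b$, the error is locally a combination of the gradient, its image under the inverse Hessian at the solution, and at most $(m-1)/2$ fixed vectors. For every other such $f$ the methods almost never agree, and no other rule with $m$ stored vectors does better.

**Keywords:** subspace method, limited memory, short recurrences, finite termination, large scale optimization

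## 1 Introduction

This paper is concerned with the unconstrained problems

$$\min_{x\in R^n} f_b(x)=f(x)-b^Tx, \tag{1.1}$$

that is, with the equations $\nabla f(x)=b$, in many variables. Write $g_k=\nabla f_b(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Wang, Wen and Yuan [1] noticed that the L-BFGS direction [2] lies in

$$L_k=\mathrm{span}\{g_k,\ s_{k-m},\dots,s_{k-1},\ y_{k-m},\dots,y_{k-1}\}, \tag{1.2}$$

and proposed to search this whole subspace. They singled out the choice of the subspace as the central difficulty, and left open how a subspace should be judged and whether it can be updated in a better way.

The natural standard is the subspace that discards nothing. Minimization over the span of all gradients ends in at most $n$ steps and has the optimal worst case rate on smooth convex functions [3]. We ask when limited memory produces the same iterates.

For linear systems, Faber and Manteuffel [4] found the matrices for which a short recurrence is optimal for every right-hand side. Multiple recurrences for low rank perturbations were given in [5; 6]. In optimization, finite termination of limited memory methods on quadratics is studied in [7], and special methods were built for conic functions and for functions of one quadratic and one linear form [8; 9]. On general smooth strongly convex functions, a window of recent steps and gradients is accelerated only if its length is at least of the order of the square root of the condition number [10]. These results do not identify the nonlinear problems on which a given memory is enough.

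Theorem 2.3 identifies them for every $m$, among analytic strongly convex functions whose Hessian has distinct eigenvalues somewhere, provided $n\ge N(m)$. As in [4], the inner product is fixed, while the starting point and the right-hand side vary. The answer is not a condition on the nonlinear terms of $f$ itself. The *conjugate* of $f$ must depend, locally, only on one quadratic form, the Euclidean norm and a few linear forms.

Necessity is the hard part, because $(x_0,b)$ determines the whole run and the iterates cannot be placed at will. We continue the iteration to complex starting points at which the conjugate gradient method breaks down at prescribed steps. There the starting point can tend to the solution while selected later iterates stay away from it. This gives exact relations between Hessians at different points.

## 2 The Algorithm

**Assumption 2.1.** *The function $f$ is real analytic and strongly convex on $R^n$, and $\nabla^2f$ has $n$ distinct eigenvalues at some point.*

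This is assumed throughout. The map $X=(\nabla f)^{-1}=\nabla f^*$ is analytic, and $x^*=X(b)$ solves (1.1). Put $A(z)=X'(z)$ and $H(z)=A(z)^{-1}$. Call a real $b$ *simple* if $H(b)$ has $n$ distinct eigenvalues. Almost every $b$ is simple. For a given $b$ we write

$$A=A(b),\qquad H=H(b),\qquad Y(g)=X(b+g)-X(b),$$

so that $x_k-x^*=Y(g_k)$. Let $r(b)$ be the least dimension of a subspace $U$ such that, for $g$ near $0$,

$$Y(g)=\alpha(g)Ag+\tau(g)g+w(g),\qquad w(g)\in U, \tag{2.1}$$

with analytic scalar functions $\alpha,\tau$.

**Algorithm 2.2.** Subspace Minimization with Memory $m$

Step 0: *Given $x_0$, let $k=0$.*

Step 1: *If $g_k=0$, stop.*

Step 2: *Let $x_{k+1}$ minimize $f_b$ on $x_k+L_k$, omitting negative indices in (1.2). Increase $k$ by one and return to Step 1.*

In the *full memory run* ($m=\infty$), $x_k$ minimizes $f_b$ on $x_0+V_k$, where $V_k=\mathrm{span}\{g_0,\dots,g_{k-1}\}$, and the gradients are mutually orthogonal. Memory $m$ is *lossless* at $(x_0,b)$ if it reproduces this run.

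To cover other updating rules, say that the full memory run *can be generated with $d$ stored vectors* if there are subspaces $W_k$ of dimension at most $d$ with

$$W_0=0,\qquad s_k\in W_k+\mathrm{span}\{g_k\},\qquad W_{k+1}\subset W_k+\mathrm{span}\{g_k\}. \tag{2.2}$$

They may be chosen with complete knowledge of the problem.

**Theorem 2.3.** *For every $m\ge1$ there is $N(m)$ such that, if $n\ge N(m)$ and Assumption 2.1 holds, the following are equivalent.*

(i) *Memory $m$ is lossless for almost every $(x_0,b)$.*

(ii) *Memory $m$ is lossless on a set of pairs $(x_0,b)$ of positive measure.*

(iii) *On a set of positive measure, the full memory run can be generated with $m$ stored vectors.*

(iv) *$2r(b)+1\le m$ for almost every $b$.*

The proof is completed in Section 4. From now on the iterates are those of the full memory run. Call $(x_0,b)$ *regular* if $g_0,\dots,g_{n-1}\ne0$. For a regular pair put

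$$\Gamma_k=[\,g_j^Ts_i\,]_{0\le j<k\le i<n},\qquad h=\max_k\operatorname{rank}\Gamma_k ,$$

with columns indexed by $i$. Since $x_n=x^*$, the rank of $\Gamma_k$ is the dimension of $\mathrm{span}\{Y(g_i):i\ge k\}$ modulo $V_k^\perp$. Part (a) of the next lemma is known from realization theory; see [11, Theorem 2.5].

**Lemma 2.4.** *Let $(x_0,b)$ be regular.*

(a) *The least $d$ in (2.2) is $h$.*

(b) *Memory $m$ is lossless if and only if, for $1\le k<n-m$, column $m+1$ of $\Gamma_k$ is a combination of the first $m$ columns. In that case $h\le m$.*

*Proof.* By (2.2), $W_k$ contains the orthogonal projections on $V_k$ of all $s_i$, $i\ge k$. The spans of these projections satisfy (2.2) and have dimension $\operatorname{rank}\Gamma_k$. This proves (a).

Memory $m$ is lossless exactly when $s_i\in L_i$ for all $i$. This is automatic for $i\le m$. For $i=k+m$ it says that $s_i$, minus a combination of $s_k,\dots,s_{i-1}$, is orthogonal to $V_k$, which is the stated condition. Every later column of $\Gamma_k$ is then a combination of its $m$ predecessors. $\square$

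**Lemma 2.5.** *Let $b$ be simple, and let $e$ have no zero entry in an eigenbasis of $H$. Outside a discrete set of $t\in R$, the pair $(x^*+te,b)$ is regular and its iterates are given by curves analytic on all of $R$. Moreover $g_k(t)=t\hat g_k+O(t^2)$, where $\hat g_k$ are the conjugate gradient residuals for $H$ with $\hat g_0=He$.*

*Proof.* Suppose $V_k(t)$ is analytic on $R$ and $V_k(0)=\mathrm{span}\{\hat g_j:j<k\}$, where $k<n$. The minimizer on $x^*+te+V_k(t)$ is analytic by the implicit function theorem. Differentiating its optimality condition at $t=0$ gives $g_k'(0)=\hat g_k\ne0$. Hence the zeros of $g_k(t)$ are isolated, and the line it spans continues analytically across them. This defines $V_{k+1}(t)$. $\square$

In particular, almost every pair is regular.

## 3 Sufficiency

We first show that consecutive conjugate gradient residuals are in general position.

**Lemma 3.1.** *Let $H=A^{-1}$ be symmetric with distinct positive eigenvalues $\lambda_1,\dots,\lambda_n$, and let $B$ be an $r\times n$ matrix of rank $r$. Let $P_1,\dots,P_D$ be linearly independent polynomials in $r+2$ variables, with $n\ge2(r+2)D$. For the conjugate gradient residuals $g_j$ put $q_j=g_j^TAg_j$ and $\rho_j=\|g_j\|^2$. Then, for $0\le k\le n-D$,*

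$$\det[\,P_i(q_j,\rho_j,Bg_j)\,]_{1\le i\le D,\ k\le j<k+D} \tag{3.1}$$

*is a nonzero rational function of $g_0$.*

*Proof.* Take $H$ diagonal. One of $k+D$ and $n-k$ is at least $(r+2)D$. Choose a set $J$ of that many coordinates on which $B$ has rank $r$. If $|J|=k+D$, take $g_0$ supported on $J$.

If $|J|=n-k$, take $g_0=\varepsilon^{-1}z+z'$, where $z'$ has support $J$ and $z$ has the complementary support. The residual $g_{k+j}=p(H)g_0$ has least $A$-norm subject to $\deg p\le k+j$ and $p(0)=1$. As $\varepsilon\to0$, the first part of $g_0$ acts as a quadratic penalty for the constraint $p(H)z=0$. Therefore $g_{k+j}$ tends to the $j$-th residual started from $\prod_{l\notin J}(I-H/\lambda_l)z'$.

So it suffices to treat $k=0$ and $k=n-D$, assuming only $n\ge(r+2)D$. With $\delta_j=q_j-q_{j+1}$, the conjugate gradient recurrence is

$$g_{j+1}=\Big((1+\gamma_j)I-\frac{\delta_j}{\rho_j}H\Big)g_j-\gamma_jg_{j-1},\qquad \gamma_j=\frac{\delta_j}{\delta_{j-1}},\quad\gamma_0=0,\quad g_n=0. \tag{3.2}$$

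Let $g=g_0$ in the first case and $g=g_{n-1}$ in the second. Any $g$ without zero entries occurs, and determines the run smoothly. In the second case this holds because $g_{n-1}\perp H^ig_0$ for $0\le i\le n-2$, which makes $(g_0)_l(g_{n-1})_l$ proportional to $\prod_{l'\ne l}(\lambda_l-\lambda_{l'})^{-1}$.

Renumber the $D$ residuals by $j=0,\dots,D-1$, starting from $g$, and let $\pi$ collect their $2D$ numbers $q_j,\rho_j$. By (3.2), residual $j$ is $p_j(H)g$, where $p_j$ has degree $j$ and coefficients rational in $\pi$. By orthogonality, the $2D$ moments $g^TH^ig$, $-1\le i\le2D-2$, are smooth functions of $\pi$.

Let $\Pi$ be the orthogonal projector on the span of the rows of $BH^j$, $0\le j<D$. Then (3.1) is a rational function of $(\Pi g,\pi)$. The range of $\Pi$ has a complementary coordinate subspace of dimension at least $2D$. For $g$ near the sum of its unit vectors, the $2D$ vectors $H^ig$ are independent modulo that range. Thus $g\mapsto(\Pi g,\text{moments})$ has a surjective differential, and so has $g\mapsto(\Pi g,\pi)$. We may therefore treat $g$ and $\pi$ as independent variables.

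Let $g$ be supported on $r$ coordinates on which $B$ is invertible. Put $q_j=z\varepsilon^{j}$ in the first case and $q_j=z\varepsilon^{-j}$ in the second, and put $\rho_j=q_j/\beta_j$. Here $z$ and the $\beta_j$ are scalar variables. By (3.2), $p_j$ in the first case, and $\varepsilon^jp_j$ in the second, equals $\prod_{l<j}(1-\beta_l\lambda)+O(\varepsilon)$.

After row operations, $P_i(z,z/\beta,Bg)$ has a lexicographically leading term $R_i(\beta)z^{\nu_i}g^{c_i}$ in $(z,g)$, and the $R_i$ belonging to the same monomial are independent. Put $\zeta_i(\beta)=\prod_l(1-\beta\lambda_l)^{c_{il}}$. In (3.1), the product of the leading monomials has the coefficient

$$\det\big[\varepsilon^{j\omega_i}\big(M_{ij}+O(\varepsilon)\big)\big],\qquad M_{ij}=R_i(\beta_j)\prod_{l<j}\zeta_i(\beta_l),$$

where $\omega_i=\nu_i$ in the first case and $\omega_i=-\nu_i-|c_i|$ in the second. By the rearrangement inequality, the lowest power of $\varepsilon$ carries a product of minors of $M$. Each minor uses the rows with one value of $\omega_i$, and consecutive columns.

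Fix such a set of $D'$ rows, and continue $M$ to all $j\ge0$ with independent variables $\beta_j$. Shifting $j$ only renames the variables and rescales the rows. So if $D'$ consecutive columns were dependent, all columns together would have rank less than $D'$.

Now give $D'$ consecutive $\beta_j$ one generic value $\beta$. By the Vandermonde determinant, the span of these columns contains the vector $(R_i(\beta))$ restricted to any group of rows with equal $\zeta_i$. Within a group the $R_i$ are independent. Repeating this with $D'$ generic values gives rank $D'$. Hence none of the minors vanishes identically. $\square$

The *leading form* of an analytic function is its lowest nonzero homogeneous part. By elimination, a finite dimensional space of analytic functions has a basis with independent leading forms.

**Theorem 3.2.** *Let $b$ be simple, $r=r(b)$ and $n\ge4(r+1)(r+2)$. There is $d\in\{2r,2r+1\}$ such that, for almost every $x_0$, we have $h=d$ and memory $m$ is lossless exactly when $m\ge d$. Near $g=0$, the function $f^*(b+g)-g^TX(b)$ depends only on $g^TAg$, $\|g\|^2$ and $r$ linear forms.*

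*Proof.* By (2.1), $(1-\alpha(0))A-\tau(0)I=w'(0)$ has rank at most $r$. Hence $\alpha(0)=1$, $\tau(0)=0$ and $w=O(\|g\|^2)$. Write $w=B^Tv$, where $B$ is $r\times n$ of rank $r$, and put

$$u=\alpha Bg,\qquad \theta=\alpha\,g^TY(g).$$

The constant $1$ and the components of $u,v$ are independent, because $U$ is minimal. Let $\varphi=(\varphi_1,\dots,\varphi_d)$ be a basis of the span of $\theta$ and the components of $u,v$. Then $d\in\{2r,2r+1\}$.

Consider a run near $x^*$, and let subscripts denote values at the gradients. For $j<i$ we have $g_i^Tg_j=0$ and $\alpha_ig_i^TY(g_j)=\theta_i$. Since $A$ is symmetric, (2.1) gives

$$\alpha_j\,g_j^TY(g_i)=\theta_i+u_j^Tv_i-v_j^Tu_i .$$

This is a nonlinear counterpart of the rank structure used in [5; 6]. It yields

$$\alpha_j\,g_j^Ts_i=\psi(g_j)^T\big(\varphi(g_{i+1})-\varphi(g_i)\big),\qquad j<i, \tag{3.3}$$

where $\psi$ has $d$ independent components in $\mathrm{span}\{1,u,v\}$.

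Let $F=(g^TAg,\ g^Tg,\ Bg)$ and $\Omega=dF_1\wedge\dots\wedge dF_{r+2}$. If a form $\sum a_i\,dF_i$ is closed, then $da_i\wedge\Omega=0$ for every $i$. To see this, differentiate the form and multiply by all the other $dF_l$. We apply this to the closed form $Y(g)^Tdg$. It shows that every homogeneous part $P$ of $\alpha,\tau,u,v,\theta$, or of $f^*(b+g)-g^TX(b)$, satisfies $dP\wedge\Omega=0$.

Such a $P$ is a polynomial in $F$. Indeed, $\Omega$ vanishes only where $Ag$ and $g$ are dependent modulo $U$, a set of dimension at most $r+2\le n-2$ in $C^n$. Off this set $dP=\sum a_i\,dF_i$. By Hartogs' theorem the $a_i$ extend to homogeneous polynomials of lower degree, and they satisfy the same condition. Euler's identity and induction prove the claim, and with it the last assertion of the theorem.

Now apply Lemmas 2.5 and 3.1 to a basis of $\mathrm{span}\{1,\varphi\}$ with independent leading forms, so that $D=d+1$. For almost every $e$ and all small $t\ne0$, the points $\varphi(g_k),\dots,\varphi(g_{k+d})$ are affinely independent whenever $k+d<n$. By (3.3), the first $d$ columns of each $\Gamma_k$ span all its columns, and $\operatorname{rank}\Gamma_{d+1}=d$. The rank of an analytic matrix is constant off a discrete set, so these two statements hold for almost every $t\in R$. Lemma 2.4 finishes the proof. $\square$

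**Corollary 3.3.** *Suppose that on some nonempty open set*

$$X(z)=\alpha(z)Cz+\tau(z)z+w(z),\qquad w(z)\in U, \tag{3.4}$$

*where $C$ is symmetric with distinct eigenvalues, and $n$ is large in terms of $R=\dim U$. Then for almost every $b$ we have $r(b)\le R+2$, and $d=2r(b)+1$ in Theorem 3.2.*

*Proof.* The set $O$ on which $Cz$ and $z$ are independent modulo $U$ has a complement of dimension at most $R+2$. It is therefore connected and of full measure. By analytic continuation, (3.4) holds on $O$ with analytic $\alpha,\tau,w$.

For simple $b\in O$ we have $A=\alpha(b)C+\tau(b)I+L$, where the range of $L$ lies in $U+\mathrm{span}\{Cb,b\}$. Thus $\alpha(b)\ne0$. Eliminating $Cg$ gives (2.1), with coefficient $\alpha(z)/\alpha(b)$ of $Ag$ and with remainder

$$(\alpha(z)-\alpha(b))Cb+(\tau(z)-\tau(b))b+w(z)-w(b)-\frac{\alpha(z)}{\alpha(b)}Lg,\qquad z=b+g. \tag{3.5}$$

So $r(b)\le R+2$. This is also the remainder in the minimal representation, because $Ag$ and $g$ are generically independent modulo any subspace of dimension $2R+4$.

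Let $\mathcal E$ be spanned by $1,\alpha,\tau$ and the components of $w$ and $\alpha z$. If $d=2r(b)$, then $\theta\in\mathcal E$, and so $\alpha\,(z-b)^TX\in\mathcal E$. Suppose this happens for $n+1$ affinely independent $b$. Then $\alpha z^TX$ and all components of $\alpha X$ lie in $\mathcal E$.

The second fact says that $X$ is a linear map plus a map into a space of dimension at most $R+3$. Hence $A(z)-A(z')$ has rank at most $R+3$, and (3.4) forces $\alpha,\tau$ to be constant. Then $w'$ is symmetric, so $w$ is constant along $U^\perp$. On a line parallel to $U^\perp$, every element of $\mathcal E$ is affine, while $z^TX$ is strictly convex. This is a contradiction, so the exceptional $b$ lie in a hyperplane. $\square$

## 4 Necessity

In this section $d\ge1$, and **$h\le d$ on a set of positive measure**. The word *bounded* means bounded in terms of $d$ alone, and $n$ is assumed large compared with all bounded quantities that occur. We shall prove (3.4) with $\dim U$ bounded.

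Extend $X$ to a connected complex neighbourhood of $R^n$ on which $A(z)$ is invertible. Orthogonality refers to the bilinear form $u^Tv$. Write $M\equiv M'$ if $M-M'$ has bounded rank.

If $H$ has distinct eigenvalues, call $M$ *rational in $H$* when $M\equiv\phi(H)$ for a rational function $\phi$ of bounded degree. The value $0$ is assigned at poles. We use three elementary facts.

**(F1)** The function $\phi$ is unique, because a nonzero one has boundedly many zeros. Up to $\equiv$, evaluation respects sums, products and quotients, and hence compositions. So being rational is a transitive relation on matrices with distinct eigenvalues.

**(F2)** Rationality can be expressed as $\operatorname{rank}(Mq(H)-p(H))\le R$ for some $(p,q)\ne0$ of degree at most $R$, with $R$ bounded. For fixed $R$ this is an algebraic condition on $(M,H)$, since $(p,q)$ ranges over a projective space.

**(F3)** If a holomorphic matrix $M$ has constant rank near a point where $Mc=0$, then $(dM)c$ lies in the range of $M$ there. Indeed, $c$ extends to a holomorphic null vector. So a relation among boundedly many columns can be differentiated with its coefficients held fixed, with an error in a space of bounded dimension.

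With $x_0=x^*+\varepsilon e$ and $E_j=V_j^\perp$, the full memory run is described by

$$E_0=C^n,\qquad g_j\in E_j,\qquad Y(g_j)-\varepsilon e\perp E_j,\qquad E_{j+1}=E_j\cap g_j^\perp. \tag{4.1}$$

If $A$ is nondegenerate on $E_j$, the implicit function theorem gives a unique small solution $g_j=\varepsilon v_j$ with $v_j$ holomorphic. We then use $v_j$ to define $E_{j+1}$, and call the step *ordinary*. Call $(b,e)$ ordinary if at $\varepsilon=0$ all steps are ordinary and all $v_j^Tv_j\ne0$. These pairs form the complement of a proper analytic set, which is connected.

Consider the property

$$\text{for every }k,\ \text{the vectors }Y(g_i),\ i\ge k,\ \text{span at most }d\text{ dimensions modulo }E_k. \tag{4.2}$$

By Fubini's theorem and Lemma 2.5, it holds identically in $\varepsilon$ for a set of real $(b,e)$ of positive measure. It is expressed by minors whose Taylor coefficients in $\varepsilon$ are holomorphic in $(b,e)$. Hence **(4.2) holds for all ordinary $(b,e)$ and small $\varepsilon$**. By Lemma 2.5, $h\le d$ almost everywhere.

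We now construct breakdowns. Fix a bounded $D>d$ and put

$$k_a=3^aD\quad(1\le a\le D),\qquad K=k_D+2 .$$

Let $b$ be simple, and take $H$ diagonal. For $\eta\in C^n$ define

$$\mathcal L(p)=\eta^Tp(H)\eta,\qquad \mu_i=\mathcal L(\lambda^i),\qquad \mu=(\mu_{-1},\dots,\mu_{2K-2}),$$

$$\mathcal K=\mathrm{span}\{H^i\eta:0\le i<K\},\qquad \mathcal K^+=\mathcal K+\mathrm{span}\{A\eta\}.$$

Let $Z=\{\eta:\mu=0\}$. This set is invariant under changes of signs. The moments are linear in the weights $\eta_l^2$, with a Vandermonde matrix, so $Z$ contains vectors without zero entries.

Put $\Delta_k=\det[\mu_{i+j}]_{0\le i,j\le k}$ and $\Delta_k'=\det[\mu_{i+j-1}]_{0\le i,j\le k}$. Call $\eta$ *admissible* if, for $k<n$, we have $\Delta_k\ne0$, and $\Delta_k'=0$ exactly when $k\in\{k_1,\dots,k_D\}$. The monic orthogonal polynomials $\pi_k$ of $\mathcal L$ then exist, and $\Delta'_k=0$ is equivalent to the vanishing of $\sigma_k=\mathcal L(\pi_k/\lambda)$.

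**Lemma 4.1.** (a) *Admissible vectors exist, and at each of them the $\sigma_{k_a}$ have independent differentials in $\eta$.*

(b) *The closure of the set of tuples $(\eta,c_1\pi_{k_1},\dots,c_D\pi_{k_D})$, with $\eta$ admissible and $c\in C^D$, contains every $(\eta,p_1,\dots,p_D)$ with $\eta\in Z$ and $\deg p_a\le3D$.*

*Proof.* Call $\mu$ good if the conditions of admissibility hold for $k<K$. Write $\pi_{k+1}=(\lambda-\beta_k)\pi_k-\gamma_k\pi_{k-1}$. By Favard's theorem [12], the numbers $\mu_{-1}$, $\beta_0,\dots,\beta_{K-2}$ and the nonzero numbers $\mu_0,\gamma_1,\dots,\gamma_{K-1}$ are free coordinates on the set where $\Delta_0\cdots\Delta_{K-1}\ne0$. We have

$$\sigma_0=\mu_{-1},\qquad\sigma_1=\mu_0-\beta_0\sigma_0,\qquad\sigma_{k+1}=-\beta_k\sigma_k-\gamma_k\sigma_{k-1}.$$

If $\sigma_k\ne0$, then $\beta_k$ controls $\sigma_{k+1}$ freely. If $\sigma_k=0\ne\sigma_{k-1}$, then $\sigma_{k+1}\ne0$. So good $\mu$ exist, and the $\sigma_{k_a}$ have independent differentials in $\mu$. The same holds in $\eta$, because $\Delta_{n-1}\neq0$ excludes zero entries.

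Generic weights with a given good $\mu$ are admissible. It suffices to see that no $\Delta_k$ or $\Delta_k'$ with $k\ge K$ vanishes identically. For $k<2K$, each is affine in its highest moment, which is free, and the slope is the preceding determinant. For $k\ge2K$, choose weights with exactly $k+1$ nonzero entries. Both determinants are then nonzero multiples of a squared Vandermonde determinant. This proves (a).

For monic $p_a$ of degree $k_a$, impose $\mathcal L(\lambda^ip_a)=0$ for $-1\le i<k_a$. These equations express $\mu_{k_a-1},\dots,\mu_{2k_a-1}$ through lower moments, and the ranges of indices are disjoint. So the solutions $(p_1,\dots,p_D,\mu)$ form a variety isomorphic to an affine space. Those with good $\mu$ form a nonempty Zariski open subset, on which $p_a=\pi_{k_a}$. They therefore approximate every $(p_1,\dots,p_D,0)$.

For $\eta\in Z$, these small $\mu$ are realized by admissible vectors near $\eta$. Finally, multiples of monic polynomials of degree $k_a$ approximate all polynomials of lower degree. $\square$

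The next lemma is the main tool.

**Lemma 4.2.** *Let $b_0$ be simple and $\eta_0$ admissible for $b_0$. There is a complex manifold $\mathcal M$ through $(b_0,\eta_0,0)$ in the space of $(b,\eta,t)$, $t\in C^D$, which is a polydisc in the coordinates $b$, $t$ and $n-D$ entries of $\eta$. There are polynomials $p_a$ of degree less than $K$, holomorphic on $\mathcal M$ and with $p_a(0)=1$, such that:*

(a) *At $t=0$, $\mathcal M$ is given by $\sigma_{k_1}=\dots=\sigma_{k_D}=0$, and $p_a=\pi_{k_a}/\pi_{k_a}(0)$.*

(b) *With $H=H(b)$ and $g^a=t_ap_a(H)\eta$, the vectors $Y(g^1),\dots,Y(g^D)$ span at most $d$ dimensions modulo $\mathcal K$, everywhere on $\mathcal M$.*

*Proof.* Define $e=e(b,\eta)$ by $e^T\eta=1$ and $e^TH^i\eta=0$ for $1\le i<n$. We construct a modified run, holomorphic in $(b,\eta,\varepsilon,t)$ near $(b_0,\eta_0,0,0)$. Let $E$ be its subspace of dimension $k+1$. Inductively, $E=\mathrm{span}\{\eta,\dots,H^k\eta\}$ when $\varepsilon=0$ and $t=0$. On this subspace

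$$A\pi_k(H)\eta-\sigma_ke\perp E. \tag{4.3}$$

If $k$ is none of the $k_a$, take an ordinary step. By (4.3), its vector $v$ equals $\pi_k(H)\eta/\sigma_k$ at $\varepsilon=0$, $t=0$.

If $k=k_a$, solve instead for $v\in E$ and a scalar $\delta_a$ with

$$t_a^{-1}Y(t_av)-\delta_ae\perp E,\qquad e^Tv=1, \tag{4.4}$$

and put $g^a=t_av$. At the base point, the kernel of the form $A$ on $E$ is spanned by $\pi_k(H)\eta$. Its product with $e$ is $\pi_k(0)$. This is nonzero, because evaluating $\mathcal L(\pi_k\pi_{k-1}/\lambda)$ in two ways gives

$$\pi_{k-1}(0)\sigma_k-\pi_k(0)\sigma_{k-1}=\mathcal L(\pi_{k-1}^2)\ne0 .$$

Hence the bordered Jacobian of (4.4) is invertible, and $(v,\delta_a)$ is holomorphic. At $\varepsilon=0$, $t=0$ it equals $(\pi_k(H)\eta,\sigma_k)/\pi_k(0)$. In both cases the next subspace is $E\cap v^\perp$, and the induction continues.

By Lemma 4.1(a), the $\delta_a$ can replace $D$ entries of $\eta$ as coordinates. Work in a small polydisc of radius $\rho<1$. The modified run satisfies (4.1) on the part with $\varepsilon\ne0$ of

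$$\mathcal N=\{t_a\delta_a=\varepsilon,\ t_a\ne0\ \text{for all }a\}.$$

This is a connected manifold. Apart from the free coordinates, it is parametrized by $0<|t_a|<\rho$ and $|\varepsilon|<\rho\min_a|t_a|$.

Take a point with $\varepsilon=0$, $t=0$ and all $\delta_a\ne0$. It lies in the closure of $\mathcal N$, and its pair $(b,e)$ is ordinary. At nearby points of $\mathcal N$, uniqueness of small solutions shows that the modified run is the ordinary one. So (4.2) holds on an open part of $\mathcal N$, and hence on all of $\mathcal N$.

By continuity, (4.2) holds on $\mathcal M=\{\varepsilon=0,\ \delta=0\}$. There the steps before the first modified one are linear, so the subspace of dimension $K$ is exactly $\mathcal K$. It contains the vectors $v$ of (4.4), which we write as $p_a(H)\eta$. $\square$

We also need a transversality remark. For $\eta$ without zero entries, the level set of $\mu$ has the tangent space $W(\eta)=\{H^i\eta:-1\le i\le2K-2\}^\perp$. Obtain $\tilde\eta$ by changing $\lfloor n/2\rfloor$ signs of $\eta$. If $p,\tilde p$ have degree less than $K$ and do not vanish on the spectrum, then

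$$p(H)W(\eta)+\tilde p(H)W(\tilde\eta)=C^n. \tag{4.5}$$

Indeed, a vector orthogonal to both terms has the form $\phi(H)\eta=\tilde\phi(H)\tilde\eta$ with rational functions of bounded degree. This forces $\phi=\tilde\phi=-\tilde\phi$.

Let $T[u]$ be the derivative of $A(z)$ at $b$ in the direction $u$. Then $T[u]v=T[v]u$.

**Lemma 4.3.** *If $b$ is simple, then $T[u]\equiv R_u(H)$ for all $u\in C^n$, where $R_u$ is rational of bounded degree and linear in $u$.*

*Proof.* In Lemma 4.2 subtract $Ag^a\in\mathcal K^+$ from $Y(g^a)$, divide by $t_a^2$, and let $t\to0$. Then use Lemma 4.1(b) and polarization. For $\eta\in Z$ without zero entries, we find that the vectors $T[H^i\eta]H^j\eta$, $0\le i,j\le2d$, span at most $d$ dimensions modulo $\mathcal K^+$. So the symmetric matrices $c$ with

$$\sum_{i,j}c_{ij}T[H^i\eta]H^j\eta\in\mathcal K^+$$

form a space $\mathcal C$ of codimension at most $d$. For a dense open set of such $\eta$, we may differentiate along $Z$ by (F3). It follows that

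$$\sum_iT[H^i\eta]\sum_jc_{ij}H^j\quad\text{is rational in }H\text{ for every }c\in\mathcal C .$$

Put $\nu=(1,\lambda,\dots,\lambda^{2d})^T$. We claim that the vectors $c\nu$, $c\in\mathcal C$, span $C(\lambda)^{2d+1}$. Otherwise a nonzero polynomial vector $\xi$ satisfies $\xi^Tc\nu=0$ for all $c\in\mathcal C$. The matrices $\xi\nu^T+\nu\xi^T$, $\lambda\in C$, then span at most $d$ dimensions. Each has rank at most two, so their ranges span at most $2d$ dimensions. But these ranges contain $\nu(\lambda)$ for all but finitely many $\lambda$, a contradiction.

By Cramer's rule, $T[\eta]$ is rational in $H$. By (4.5), sums of two such $\eta$ fill an open set, and every $u$ is a multiple of a difference of two points of this set. Linearity follows from (F1). $\square$

**Lemma 4.4.** *If $b_0$ is simple, then $A(z)$ is rational in $A(b)$ for all complex $b,z$ near $b_0$.*

*Proof.* Take $D=d(d+1)$. By Lemma 4.1(b), choose $\eta_0$ so that no $\pi_{k_a}$ vanishes on the spectrum. On $\mathcal M$ put $A_a=A(b+g^a)$. We first show that, for some $a$, the matrix $A_a$ is rational in $H$ on all of $\mathcal M$.

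Suppose not. By (F2), the points where some $A_a$ is rational lie in a proper analytic subset. Enlarge it to contain the points where some $t_a=0$, and those where the matrix with columns $Y(g^a)$ and $H^i\eta$, $0\le i<K$, drops rank. Choose a real $b$ whose slice of $\mathcal M$ is not contained in this subset. In that slice, take a point outside the subset with $t$ sufficiently small.

Consider a relation $\sum_ac_aY(g^a)=\chi(H)\eta$ with $\deg\chi<K$. The directions $(\dot b,\dot\eta)$ tangent to $\mathcal M$ along which $t$ and the $p_a$ are stationary have bounded codimension. Using (F3) with $\dot b=0$ gives

$$\sum_ac_aA_a\,t_ap_a(H)\equiv\chi(H). \tag{4.6}$$

Next let $\dot\eta=0$. The derivative of $H^i\eta$ is

$$-\sum_{j=0}^{i-1}H^{i-j}\,T[H^{j+1}\eta]\,\dot b .$$

By Lemma 4.3, the derivative of $p(H)\eta$ with respect to $b$ is $\equiv S_p(H)$, where the rational function $S_p$ is bilinear in $(p,\eta)$. With $\rho_a=1+t_aS_{p_a}$ we obtain a second relation,

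$$\sum_ac_aA_a\,\rho_a(H)\equiv S_\chi(H)+\sum_ac_aA. \tag{4.7}$$

If some $Y(g^a)$ lies in $\mathcal K$, then (4.6) shows that $A_a$ is rational. Otherwise, working modulo $\mathcal K$, choose a basis among the $Y(g^a)$, then a basis among the remaining ones, and so on, $d+1$ times. Their spans are nested and nonzero, so two of them coincide. Let $I,I'$ be the two index sets.

The $|I|$ relations that express one basis through the other give, by (4.6) and (4.7), a square system over $C(\lambda)$ for the $A_a$ with $a\in I\cup I'$. Its determinant is a linear combination, with constant coefficients, of the products

$$\prod_{a\in J}p_a\prod_{a\in(I\cup I')\setminus J}\rho_a,\qquad J\subset I\cup I'.$$

The coefficient for $J=I$ is nonzero. At $t=0$ these products are polynomials of distinct degrees $\sum_{a\in J}k_a$, so they are independent for small $t$. Hence the determinant is nonzero, and these $A_a$ are rational in $H$. The bounds obtained depend only on $d$, so they can be fixed in (F2) beforehand. This contradiction proves the claim.

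The claim also holds for the admissible vector $\tilde\eta_0$, possibly with another index. Take all $t_a$ equal to a small $t\ne0$. Move from $b$ to $b'=b+g^a$ by the first family, and from $b'$ to a point $z$ by the second. The derivative of $z$ with respect to the free entries of $\eta$ and $\tilde\eta$, divided by $t$, tends to a surjective map by (4.5). So the pairs $(b,z)$ fill an open set. On this set $A(z)$ is rational in $A(b)$ by (F1), and (F2) extends this to all pairs. $\square$

**Lemma 4.5.** *Let $b_0$ be simple and $C=A(b_0)$. Near $b_0$ we have $A(z)\equiv\alpha(z)C+\tau(z)I$, with real analytic $\alpha,\tau$ and $\alpha(b_0)=1$.*

*Proof.* Write $A(z)\equiv\phi_{b,z}(A(b))$. By (F1), $\phi_{z,b}\circ\phi_{b,z}$ is the identity, so $\phi_{b,z}$ has degree one. By uniqueness and the rank condition in (F2), the map from $z$ to the projective coefficient vector of $\phi_{b,z}$ has a closed analytic graph. It is therefore holomorphic, and it is real for real data. For real $b$ near $b_0$ and $z$ near $b$ we can thus write

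$$A(z)\equiv(\alpha(z)I+\tau(z)H)(H+\kappa(z)I)^{-1},\qquad\alpha(b)=1,\quad\tau(b)=\kappa(b)=0 .$$

Suppose $\ell=d\kappa(b)\ne0$. The set $Z$ spans $C^n$. So by Lemma 4.1(b) there is an admissible $\eta_0$ with $\ell(\pi_{k_a}(H)\eta_0)\ne0$ for all $a$. Apply Lemma 4.2 at $b$, and take a generic point with small $t$ in the slice where $b$ is fixed. The numbers $\kappa_a=\kappa(b+g^a)$ are then distinct.

Since $D>d$, there is a relation with $c\ne0$. Formula (4.6) uses only this slice, and by (F1) it becomes

$$\sum_ac_at_a\,p_a(\lambda)\,\frac{\alpha_a+\tau_a\lambda}{\lambda+\kappa_a}=\chi(\lambda).$$

The residue at $-\kappa_a$ is $c_at_a(1+O(\|t\|))$, whereas $\chi$ is a polynomial. This is a contradiction.

So the pole of $\phi_{b,z}$ is stationary at $z=b$. Since $\phi_{b_0,z}=\phi_{b,z}\circ\phi_{b_0,b}$, the pole of $\phi_{b_0,z}$ is stationary at every real $z$ near $b_0$. It therefore stays at infinity, and $\phi_{b_0,z}$ is affine. $\square$

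**Lemma 4.6.** *Near $b_0$, the values of $w(z)=X(z)-\alpha(z)Cz-\tau(z)z$ span a space of bounded dimension.*

*Proof.* Let $R$ be the rank bound in Lemma 4.5, so that $\operatorname{rank}w'\le R+2$. Take now $D=d+R+4$. Suppose that $D$ components of $w$ are independent, and let $\mathcal E$ be their span.

Choose a real $b$ near $b_0$ around which the spaces $\mathcal E_j(b)$, of elements vanishing to order at least $j$ at $b$, have constant dimensions. The span of the leading forms of $\mathcal E$ at $b$ is then closed under differentiation. This classical fact follows by differentiating a section of $\mathcal E_j(b)$ with respect to $b$. The result lies in $\mathcal E_{j-1}(b)$, and its part of degree $j-1$ is minus the derivative of the section's part of degree $j$. Consequently, independent leading forms $P_1,\dots,P_D$ depend only on $r\le D$ independent linear forms $Bg$.

By the Cauchy–Binet formula, $\det[B\eta,\dots,BH^{r-1}\eta]$ is a nonzero polynomial of degree at most one in each $\eta_l$. It cannot vanish at all sign changes of a vector without zero entries. So it is nonzero at some $\eta\in Z$, and there are $p_a$ of degree less than $D$ with $\det[P_i(p_a(H)\eta)]\ne0$.

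By Lemma 4.1(b), the same holds for an admissible $\eta_0$ and multiples of its $\pi_{k_a}$. Apply Lemma 4.2 at $(b,\eta_0)$, keeping $b$ fixed. The leading term in $t$ shows that $w(b+g^1),\dots,w(b+g^D)$ are independent at generic points.

Let $L=A-\alpha(b)C-\tau(b)I$. For $g\in\mathcal K$,

$$Y(g)-w(b+g)\in\mathcal K^++\operatorname{range}L+\mathrm{span}\{Cb,\ b,\ w(b)\}.$$

So the $w(b+g^a)$ span at most $d+R+3<D$ dimensions modulo $\mathcal K^+$. At a generic point there is therefore a relation $\sum_ac_aw(b+g^a)=\chi(H)\eta$ with a nonzero Laurent polynomial $\chi$ of bounded degree. Differentiate it as in (4.6). Since $w'$ has bounded rank, we get $\chi(H)\equiv0$, contrary to (F1). $\square$

*Proof of Theorem 2.3.* Theorem 3.2 shows that (iv) implies (i), and (i) implies (ii). Lemma 2.4 shows that (ii) implies (iii).

Assume (iii). Then this section applies with $d=m$. In particular $h\le m$ almost everywhere, and Lemma 4.6 gives (3.4) with $\dim U$ bounded in terms of $m$. By Theorem 3.2 and Corollary 3.3, $h=2r(b)+1$ almost everywhere. This gives (iv). $\square$

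## 5 Examples

In Table 5.1, $q$ is a strictly convex quadratic, $B$ has $p$ rows, $C$ is symmetric and $\Phi$ is analytic. Assumption 2.1 is in force, and $b$ is simple. The last column gives a memory $m$ that is lossless for almost every $x_0$ when $n\ge(m+1)(m+3)$. "None" means that any fixed memory is lossless for almost no $(x_0,b)$ once $n$ is large.

**Table 5.1** Memory for some classes of functions

| Objective | $r(b)$ | Sufficient memory |
|---|---|---|
| $f=q$ | $0$ | $1$ |
| $f=q(x)+\Phi(Bx)$ | $\le p$ | $2p+1$ |
| $f=\Phi(q(x),Bx)$ with $\partial_1\Phi>0$ | $\le p+1$ | $2p+3$ |
| $f^*(z)=\Phi(z^TCz,\ z^Tz,\ Bz)$ | $\le p+2$ | $2p+5$ |
| $f=q(x)+(x^Tx)^2$, $\nabla^2q$ with distinct eigenvalues | $\ge n-6$ | None |
| $f=\sum_lf_l(x_l)$, no $f_l$ quadratic | $\ge n-4$ | None |

The upper bounds follow from the computation (3.5). For the lower bounds, (2.1) shows that $A(b+g)-\alpha A-\tau I$ has rank at most $r(b)+2$.

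In the fifth row this matrix differs by rank at most two from $(Q+\sigma I)^{-1}-\alpha(Q+\sigma'I)^{-1}-\tau I$, where $Q=\nabla^2q$. For generic $g$ we have $\sigma\ne\sigma'$, and the latter matrix has rank at least $n-2$. In the last row the entries of the diagonal matrix $A(b+g)$ vary independently, so generically at most two of them are matched by $\alpha A+\tau I$.

## 6 Conclusions

For analytic strongly convex functions with distinct Hessian eigenvalues at some point, and for large $n$, we have determined when the subspace of [1] loses nothing against unlimited memory. This happens exactly when $m\ge2r(b)+1$ for almost every $b$. The method then ends in $n$ steps from almost every starting point, without any knowledge of the structure of $f$. No other rule achieves this agreement with fewer than $2r(b)+1$ stored vectors, so the subspace (1.2) is within a factor two of the least possible storage.

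The results concern exact subspace minimization in exact arithmetic. Sufficiency needs only $n\ge(m+1)(m+3)$, but the bound $N(m)$ for necessity is much larger and has not been computed. The proof of necessity also uses the freedom to vary $b$. We have not settled the corresponding question for a single right-hand side.
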